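# Weak Solutions of Fictitious Play: A Short Proof of Existence, and of Uniqueness off the Degenerate Set

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In continuous fictitious play, the players of a finite game move toward their best replies to one another's average past play. Gottinger defined weak solutions of this discontinuous dynamics, which stop as soon as two players are indifferent at once. His main theorems state that a weak solution exists from every point and every positive initial time, and that it is unique in forward time if it avoids a certain degenerate set. We derive both, for any number of players and arbitrary payoffs, from one elementary lemma: when at most one player is indifferent, the best replies of the immediate future can be read off a single line segment. This gives a local solution by a formula, without differential inclusions, fixed-point theorems or convergent subsequences. The lemma also shows that small-step discrete fictitious play approximates the weak solution on a bounded time interval, provided that solution avoids the degenerate set and simultaneous indifference.

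**Keywords:** Games, Fictitious Play, Discontinuous Dynamics, Weak Solutions.

## 1. INTRODUCTION

A rule of learning turns a game into a dynamical system. Before asking which equilibria the rule selects, one needs to know that it defines a motion, and when that motion is determined by its starting point.

Under fictitious play, due to Brown (1951) and Robinson (1951), each player remembers only how often the others have used their strategies, and replies optimally to those frequencies. In continuous time this gives a vector field that jumps wherever a player has several best replies. We call such a player *tied*. Gottinger (n.d.) studies *weak solutions*, which follow the field in the components of the untied players and stop when two players are tied together. His central results are uniqueness for solutions avoiding a degenerate set $Z$ (his Theorem 4.1) and existence in every finite game (his Theorem 4.2).

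Gottinger proves uniqueness in three cases, using the uniqueness theorem for smooth vector fields. For existence he continues the path from one tie to the next and then examines accumulating ties. That argument takes its local step from the uniqueness theorem, which does not apply on $Z$. It also uses, without proof, the claim that infinitely many consecutive ties cannot belong to one player.

There are two standard routes to existence. The first treats the dynamics as a differential inclusion and invokes Aubin and Cellina (1984, Chapter 2). A solution of the inclusion, stopped at the first simultaneous tie, is a weak solution. The work then lies in the cited theorem, which constructs approximate solutions, extracts a convergent subsequence and identifies its limit. The second route, due to Hofbauer (1995), moves toward a Nash equilibrium of the game restricted to the current best replies. It uses Nash's theorem and restarts wherever switching times accumulate; Viossat and Zapechelnyuk (2013) give a version of this construction. Both routes can continue through simultaneous ties, which weak solutions do not require.

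For uniqueness, Sparrow, van Strien and Harris (2008, Proposition 2.1) have a very short argument away from simultaneous ties. It is restricted to two players and a transversality condition. Swenson, Murray and Kar (2018) obtain uniqueness for the inclusion from almost every initial point in almost every potential game.

Our starting point appears in the third case of Gottinger's uniqueness proof, and also underlies the argument of Sparrow et al. If only one player is tied, the others move along a known segment, and that segment determines his payoffs. What we add is to use this observation to *construct* a solution. Write the dynamics in integral form, as in Harris (1998), and fix a rule for breaking ties. Away from simultaneous ties, Picard iteration started at a constant path then reaches an exact local solution after two steps. Solutions of this integral equation cannot branch, even on $Z$, so the usual passage to a maximal solution finishes the proof. Existence thus comes from the lemma that uniqueness needs anyway. There are no approximate solutions, no auxiliary games and no sequence of crossing times.

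Sections 2 and 3 describe the models and prove the lemma. Section 4 proves the two main theorems under their original hypotheses. Section 5 recovers Gottinger's approximation theorem from the same lemma. Section 6 gives an example, and Section 7 concludes.

## 2. THE DISCRETE MODEL

There are $N$ players. Player $i$ has pure strategies $e^{(i)}_1,\dots,e^{(i)}_{n_i}$, which are the vertices of his simplex $S^{(i)}$ of mixed strategies. The strategy space is $S=S^{(1)}\times\dots\times S^{(N)}$. For $x=(x^{(1)},\dots,x^{(N)})\in S$, let $E^{(i)}_\alpha(x)$ be the expected payoff of $e^{(i)}_\alpha$ against the other components of $x$. It is multilinear in those components.

**Definition.** The *optimal set* $OPT^{(i)}(x)$ consists of the pure strategies $e^{(i)}_\alpha$ that maximize $E^{(i)}_\alpha(x)$. Its member of least index is $\Gamma^{(i)}(x)$, and $\Gamma=(\Gamma^{(1)},\dots,\Gamma^{(N)})$.

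Two facts will be used throughout.

* **(A)** $OPT^{(i)}(x)$ does not depend on $x^{(i)}$.
* **(B)** $OPT^{(i)}(y)\subset OPT^{(i)}(x)$ for all $y$ near $x$. In particular, a player who is untied at $x$ remains untied near $x$, with the same optimal strategy.

Fact (B) holds because strict inequalities between payoffs persist under small changes of $x$. The map $\Gamma$ has finitely many values, taken on sets defined by polynomial inequalities. It is therefore bounded and Borel, and can be integrated along any continuous path.

**Definition.** *Discrete fictitious play* with step $h>0$ and initial time $t_0>0$ is the recursion

$$(t+h)\,\psi_h(t+h)=t\,\psi_h(t)+h\,\Gamma(\psi_h(t)),\qquad t=t_0,\ t_0+h,\ t_0+2h,\dots \tag{2.1}$$

## 3. THE CONTINUOUS MODEL

Let $D^{(i)}$ be the set of points at which player $i$ is tied, and let $D_{22}$ be the set at which at least two players are tied. By (B), $S\setminus D_{22}$ is open in $S$. The next two definitions are Gottinger's, with evident misprints corrected.

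**Definition.** A *weak solution* is a continuous path $\phi$ in $S$, defined on an interval starting at $t_0>0$, such that:

1. $\big(t\,\phi^{(i)}(t)\big)'=\Gamma^{(i)}(\phi(t))$ whenever $\phi(t)\notin D^{(i)}\cup D_{22}$;
2. if $\phi(\tau)\in D_{22}$, then $\phi(t)=\phi(\tau)$ for all $t>\tau$.

Derivatives at endpoints are one-sided. The equation in condition 1 is another way of writing $d\phi^{(i)}/dt=(\Gamma^{(i)}(\phi)-\phi^{(i)})/t$.

For $0\le\lambda\le1$, put $x_\lambda=(1-\lambda)x+\lambda\Gamma(x)$.

**Definition.** A point $x$ belongs to the *degenerate set* $Z$ if $x\in D^{(i)}\setminus D_{22}$ for some $i$ and there is a set $A\subset OPT^{(i)}(x)$ of at least two strategies with the following property. For all small $\lambda>0$, the members of $A$ earn equal payoffs at $x_\lambda$, and earn strictly more there than any other member of $OPT^{(i)}(x)$.

By (B), this says exactly that $x\notin D_{22}$ and that, for some $i$, the set $OPT^{(i)}(x_\lambda)$ is one fixed set of at least two strategies for all small $\lambda>0$.

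Given a time $\tau>0$ and a point $x\in S$, define two paths for $t\ge\tau$ by

$$t\,\ell(t)=\tau x+(t-\tau)\,\Gamma(x),\qquad\quad t\,\sigma(t)=\tau x+\int_\tau^t\Gamma(\ell(s))\,ds. \tag{3.1}$$

Both are continuous, start at $x$, and lie in $S$ by convexity. Note that $\ell(t)=x_\lambda$ with $\lambda=1-\tau/t$. We say that a statement holds *just after* $\tau$ if it holds on some interval $(\tau,\tau+\varepsilon)$.

**Lemma 3.1.** *Let $\tau>0$ and $x\in S\setminus D_{22}$.*

*(a) Let $\phi$ be either $\sigma$ or a weak solution, defined beyond $\tau$, with $\phi(\tau)=x$. Then, just after $\tau$,*

$$OPT^{(i)}(\phi(t))=OPT^{(i)}(\ell(t))\quad\text{for all } i.$$

*(b) If also $x\notin Z$, there is a pure profile $a$, depending only on $x$, such that every such weak solution satisfies, just after $\tau$,*

$$OPT^{(i)}(\phi(t))=\{a^{(i)}\}\ \text{ for all } i,\qquad t\,\phi(t)=\tau x+(t-\tau)\,a.$$

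**Proof.** (a) Let $j$ be untied at $x$. By (B), just after $\tau$ both $\phi$ and $\ell$ lie outside $D_{22}$ and give player $j$ the single optimal strategy $\Gamma^{(j)}(x)$. This proves the assertion for $j$. For either choice of $\phi$ it also gives

$$(t\phi^{(j)})'=\Gamma^{(j)}(x)=(t\ell^{(j)})',$$

so $\phi^{(j)}=\ell^{(j)}$ just after $\tau$. At most one player remains. By (A), his optimal set depends only on the components just shown to agree.

(b) Each difference $E^{(i)}_\alpha(x_\lambda)-E^{(i)}_\beta(x_\lambda)$ is a polynomial in $\lambda$, so it has constant sign, possibly zero, for small $\lambda>0$. Hence each set $OPT^{(i)}(x_\lambda)$ is constant for small $\lambda>0$. Since $x\notin Z$, it is a singleton $\{a^{(i)}\}$. By (a), these are the optimal sets along $\phi$ just after $\tau$, and condition 1 gives $(t\phi)'=a$ there. ∎

## 4. UNIQUENESS AND EXISTENCE THEOREMS

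**Theorem 4.1. Forward Uniqueness.** *Let $\phi_1$ and $\phi_2$ be weak solutions on $[t_0,t_1)$ with $\phi_1(t_0)=\phi_2(t_0)$. If $\phi_1$ never meets $Z$, then $\phi_1=\phi_2$.*

**Proof.** Otherwise let $\tau$ be the infimum of the times at which they differ. By continuity they have a common value $x\notin Z$ at $\tau$. They then agree just after $\tau$, by condition 2 if $x\in D_{22}$ and by Lemma 3.1(b) if not. This contradicts the choice of $\tau$. ∎

**Theorem 4.2. Forward Existence.** *In every finite game, for all $x_0\in S$ and $t_0>0$, there is a weak solution on $[t_0,\infty)$ with $\phi(t_0)=x_0$.*

**Proof.** If $x_0\in D_{22}$, take the constant path. Assume $x_0\notin D_{22}$. Call a continuous path $\phi:[u,v)\to S\setminus D_{22}$, with $0<u<v\le\infty$, *regular* if

$$t\,\phi(t)=u\,\phi(u)+\int_u^t\Gamma(\phi(s))\,ds\qquad(u\le t<v). \tag{4.1}$$

A regular path is a weak solution, because by (B) the $i$-th component of the integrand is constant near any time at which player $i$ is untied.

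Let $\tau>0$ and $x\notin D_{22}$. Just after $\tau$, the path $\sigma$ of (3.1) lies outside $D_{22}$, and $\Gamma(\sigma)=\Gamma(\ell)$ by Lemma 3.1(a). So $\sigma$ is regular on some interval $[\tau,\tau+\varepsilon)$. Conversely, by the same lemma, any regular path with $\phi(\tau)=x$ has $\Gamma(\phi)=\Gamma(\ell)$ just after $\tau$, and so equals $\sigma$ there.

Thus regular paths starting from $x_0$ at time $t_0$ exist. Any two agree on their common domain, by the infimum argument of Theorem 4.1. Their union is a regular path $\phi$ on a maximal interval $[t_0,T)$, and we are done if $T=\infty$.

If $T<\infty$, the integrand in (4.1) is bounded, so $\phi(t)$ has a limit $x\in S$ as $t\uparrow T$. Were $x$ outside $D_{22}$, appending the path $\sigma$ that starts from $x$ at time $T$ would give a longer regular path. So $x\in D_{22}$, and setting $\phi(t)=x$ for $t\ge T$ gives the required weak solution. ∎

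## 5. THE DISCRETE DYNAMICS AS AN APPROXIMATION

The same order of argument, treating the untied players first, gives convergence of the discrete dynamics.

**Notation.** Interpolate the orbit $\psi_h$ of (2.1) linearly between grid times, and let $[s]$ be the last grid time not exceeding $s$. In the maximum norm each step has length at most $h/t_0$, so every $\psi_h$ is Lipschitz with constant $1/t_0$. Fix $t_1<\infty$. Summing (2.1) gives, for $t_0\le\tau\le t\le t_1$,

$$t\,\psi_h(t)=\tau\,\psi_h(\tau)+\int_\tau^t\Gamma(\psi_h([s]))\,ds+O(h), \tag{5.1}$$

where the error comes from the incomplete steps at the two ends.

**Theorem 5.1.** *Let $\phi$ be a weak solution on a bounded interval $[t_0,t_1]$, with $\phi(t)\notin D_{22}\cup Z$ for $t_0\le t<t_1$. If $\psi_h(t_0)\to\phi(t_0)$ as $h\to0$, then $\psi_h\to\phi$ uniformly on $[t_0,t_1]$.*

**Proof.** The $\psi_h$ share a Lipschitz constant and $\phi$ is continuous. Hence pointwise convergence suffices, and the set of times at which it holds is closed. Let $\tau$ be the largest time such that it holds on $[t_0,\tau]$, and suppose $\tau<t_1$.

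Put $x=\phi(\tau)$. Take $a$ from Lemma 3.1(b), and an interval $I=(\tau,\tau+\varepsilon)$ on which the conclusion of that part holds. By (5.1) and bounded convergence, $\psi^{(i)}_h\to\phi^{(i)}$ on $I$ provided that

$$\text{for each } s\in I,\qquad \Gamma^{(i)}(\psi_h([s]))=a^{(i)}\ \text{ for all sufficiently small } h. \tag{5.2}$$

A player $i$ who is untied at $x$ has $a^{(i)}=\Gamma^{(i)}(x)$. For $s\in I$,

$$\|\psi_h([s])-x\|\le\|\psi_h(\tau)-x\|+(\varepsilon+h)/t_0 .$$

So, if $\varepsilon$ is chosen small enough, (B) gives (5.2) for all such players.

If a player $i$ is tied at $x$, we now know that $\psi^{(j)}_h([s])\to\phi^{(j)}(s)$ for all $j\ne i$ and $s\in I$. Since $OPT^{(i)}(\phi(s))=\{a^{(i)}\}$, facts (A) and (B) give (5.2) for him too. Convergence therefore holds on $I$, contradicting the choice of $\tau$. ∎

Gottinger's Theorem 5.2 assumes that $\psi_h(t_0)=\phi(t_0)$, that $\phi$ avoids $D_{22}$, that no player ever has three or more optimal strategies along $\phi$, and that ties occur at only finitely many times. Such a solution cannot meet $Z$ at a time $\tau<t_1$, since Lemma 3.1(a) would then produce a tie at every time just after $\tau$. His theorem therefore follows from Theorem 5.1, and the exclusion of triple ties is unnecessary.

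## 6. A THREE-PLAYER EXAMPLE

Let three players have two strategies each, and let $p,q,r$ be the probabilities of their first strategies. For players 2 and 3 the first strategy is strictly dominant. Player 1 earns $0$ from his first strategy and $f(q,r)$ from his second, where $f(0,0)=0$. Start at time $\tau$ from $x=(p_0,0,0)$, where only player 1 is tied. Along $\ell$ we have $q=r=\lambda=1-\tau/t$.

**Case 1.** Let $f=qr$. Along $\ell$ the advantage of the second strategy is $\lambda^2$, so $x\notin Z$, although a first-order transversality test fails. The segment $\ell$ is not a solution, because it sends player 1 toward his first strategy. It nevertheless predicts the correct best replies, and (3.1) gives

$$\sigma(t)=\big(\tau p_0/t,\ 1-\tau/t,\ 1-\tau/t\big).$$

Nobody is tied on this path for $t>\tau$. By Theorem 4.1 it is the only weak solution from $x$.

**Case 2.** Let $f=q-r$. Now player 1 stays tied and $x\in Z$. The construction in Theorem 4.2 still applies and gives $\sigma=\ell$. Replacing the first coordinate by any continuous function into $[0,1]$ that starts at $p_0$ also gives a weak solution. So the hypothesis on $Z$ cannot be dropped from Theorem 4.1, even though the regular path is unique.

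## 7. CONCLUSIONS

A player's best reply does not depend on his own past frequencies. A single tied player therefore has no immediate influence on how his tie is resolved, and his motion can be computed after everyone else's. Together with continuity of the payoffs, this is all that existence requires. Multilinearity is needed only in Lemma 3.1(b), to show that a single player's tie outside $Z$ is broken at once.

The argument relies on the convention that weak solutions stop on $D_{22}$. There the choices of the tied players can affect one another, and continuing the best-reply motion calls for the methods of Hofbauer (1995) or of Aubin and Cellina (1984).

## References

Aubin, J.-P. and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

Brown, G.W., "Iterative Solution of Games by Fictitious Play", in *Activity Analysis of Production and Allocation* (T.C. Koopmans, Ed.), Wiley, New York, 1951, 374-376.

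Gottinger, H.W., "Game Dynamics and Bounded Rationality", n.d. Theorem numbers refer to this text. See also "Game Dynamics, Fictitious Play and Bounded Rationality", Discussion Paper 1998-02, Faculty of Economics, Nagasaki University, 1998.

Harris, C., "On the Rate of Convergence of Continuous-Time Fictitious Play", *Games and Economic Behavior* 22, 1998, 238-259.

Hofbauer, J., "Stability for the Best Response Dynamics", Institut für Mathematik, Universität Wien, 1995, mimeo. Cited as described in Sparrow et al. (2008).

Robinson, J., "An Iterative Method of Solving a Game", *Annals of Mathematics* 54, 1951, 296-301.

Sparrow, C., S. van Strien and C. Harris, "Fictitious Play in 3×3 Games: The Transition between Periodic and Chaotic Behaviour", *Games and Economic Behavior* 63, 2008, 259-291; arXiv:0708.3218.

Swenson, B., R. Murray and S. Kar, "On Best-Response Dynamics in Potential Games", *SIAM Journal on Control and Optimization* 56, 2018, 2734-2767; arXiv:1707.06465.

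Viossat, Y. and A. Zapechelnyuk, "No-Regret Dynamics and Fictitious Play", *Journal of Economic Theory* 148, 2013, 825-842; arXiv:1207.0660.
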